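# On the Exact Minimax Risk of Dimension Reduction With Given First Two Inverse Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the central space can be estimated when the number of predictors $p$ is proportional to the sample size $n$ and neither the link nor the predictor covariance is known. We consider all regressions that share a fixed structural dimension, a fixed number of slices, and fixed first two inverse moments. We assume the linearity, constant variance, and exhaustiveness conditions of directional regression (DR), together with sub-Gaussian tails and a variance bound for quadratic forms. If $p/n\to\gamma\in(0,1)$, the minimax risk over this class, among all estimators, converges to $2\,\mathrm{tr}(I+\Theta)^{-1}$, where $\Theta$ is the largest solution of an explicit matrix equation. The limit is attained in polynomial time, without knowledge of the inverse moments, by applying DR after compressing the predictor through matrix-weighted empirical directions. For a normal predictor, no affine equivariant function of the slice means and covariances does better at any single link with these moments. The equation also shows which directions can be estimated in the worst case and, apart from finitely many values of $\gamma$, when the dimension can be determined consistently.

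KEY WORDS: Central space; Directional regression; Efficiency; Empirical directions; Least favorable distribution; Order determination.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a $p$-dimensional predictor $X$ by a few linear combinations that retain what $X$ says about a response $Y$ (Li 1991; Cook 1998). Its target is the central space $\mathcal S_{Y|X}$, the smallest column space of a matrix $B$ such that $Y\perp\!\!\!\perp X\mid B^TX$. We write $q$ for its dimension.

Many estimators divide the range of $Y$ into slices and use the first two moments of $X$ within each. Sliced inverse regression (SIR; Li 1991) uses the means, the sliced average variance estimator (SAVE; Cook and Weisberg 1991) uses the covariances, and Ye and Weiss (2003) studied convex combinations of such methods. Li and Wang (2007) derived directional regression (DR) from the empirical directions $X_i-X_j$ of Li, Zha, and Chiaromonte (2005). They proved that DR and SAVE have the same population space, found DR more accurate in simulations, and suggested that the gain comes from the way it coordinates the two moments.

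This leaves a basic question. How much accuracy do the first two inverse moments guarantee, and what combination of them delivers all of it? For fixed $p$ and conditionally normal predictors, maximum likelihood gives an answer (Cook and Forzani 2009). When $p$ is comparable to $n$, errors no longer vanish, and one must find the smallest limiting error.

In this article we find it. Let $\pi_k$ be the probability of slice $k$, and let $S_k$ be the covariance matrix, within that slice, of the $q$ standardized sufficient predictors. Let $\Theta_\gamma$ be the largest positive semidefinite solution of
$$\sum_k\pi_k(S_k^{-1}+\Theta)^{-1}=\Big(I_q+\frac{\Theta}{1-\gamma}\Big)^{-1}.\tag{1}$$
Suppose that $p/n\to\gamma\in(0,1)$, with the slices and their moments fixed. Under the conditions of DR and two tail conditions, the minimax risk for the squared distance between projections converges to $2\,\mathrm{tr}(I_q+\Theta_\gamma)^{-1}$. The lower bound covers all estimators. The estimator attaining it knows neither the link, nor the inverse moments, nor the covariance of $X$, and it does not need $X$ to be normal.

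Lin, Zhao, and Liu (2018) and Lin, Li, Huang, and Liu (2021) obtained consistency conditions and minimax rates for SIR with growing $p$. Exact limits are known mainly for standard normal predictors and a known link. In that setting Barbier et al. (2019) and Aubin et al. (2018) computed Bayes risks. For $q=1$, Luo, Alghamdi, and Lu (2019) found the best spectral estimator, and Mondelli, Thrampoulidis, and Venkataramanan (2022) found the best combination of one linear and one spectral estimate. For $q>1$, Troiani et al. (2024) located the threshold at which message passing starts to work, and Kovačević, Zhang, and Mondelli (2025) analyzed spectral estimators with scalar weights.

Closest to our estimator are the matrix-weighted spectral methods of Defilippis et al. (2025) and Krzakala, Mergny, and Piccolo (2026). The weights $S_k^{-1}$ appear in the former and in the likelihood of Cook and Forzani. Related rank-one problems involve orthogonal designs (Dudeja et al. 2020) and spiked $F$-matrices (Wang and Yao 2017; Johnstone and Onatski 2020). To our knowledge, none of this work gives an exact minimax risk for the central space.

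Our main device is a least favorable covariance matrix, which shrinks the variance along the central space by exactly $1-\gamma$. This choice cancels the curvature term in an integration by parts over orthonormal frames. The resulting identity gives both the lower bound and the accuracy of the estimator. Equation (1) has the form of a fixed point of vector approximate message passing (Rangan, Schniter, and Fletcher 2019), which suggested it, but the proofs do not use that theory.

Section 2 defines the model and studies (1). Section 3 gives the lower bound and identifies the estimable directions. Section 4 treats estimation and order determination, and Section 5 compares the optimum with existing methods. The proofs are in the Appendix.

## 2. THE ACCURACY EQUATION

Let $\mu=E(X)$, $\Sigma=\mathrm{var}(X)$, and $Z=\Sigma^{-1/2}(X-\mu)$. Except in Section 4.3, $Y\in\{1,\dots,m\}$ is a class label or a slice number. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. Throughout,
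$$p/n\to\gamma\in(0,1),\qquad \kappa=1-\gamma,\qquad \tau=\gamma/\kappa .$$

Fix probabilities $\pi_k>0$, vectors $a_k\in\mathbb R^q$, and positive definite $q\times q$ matrices $S_k$. Put $D_k=I_q-S_k$ and $M=\sum\pi_ka_ka_k^T$, and assume that
$$\sum\pi_ka_k=0,\qquad \sum\pi_kS_k+M=I_q,\qquad \sum\pi_kD_k^2\succ0.\tag{2}$$
The first two relations express standardization. The third is the exhaustiveness condition for SAVE and DR.

Fix also a sequence $\delta_n\to0$ and a constant $C_0$. Let $\mathcal P_n$ consist of all distributions of $(X,Y)$, with arbitrary $\mu$ and nonsingular $\Sigma$, such that $\Pr(Y=k)=\pi_k$ and the following conditions hold.

**(C1)** The space $\mathcal S_{Y|Z}$ has an orthonormal basis $\beta\in\mathbb R^{p\times q}$ such that, for every $k$,
$$|E(Z\mid Y=k)-\beta a_k|\le\delta_n,\qquad \|\mathrm{var}(Z\mid Y=k)-I_p+\beta D_k\beta^T\|\le\delta_n .$$

**(C2)** For all unit vectors $v$ and all matrices $A$,
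$$E\exp\{(v^TZ)^2/C_0\}\le2,\qquad \mathrm{var}(Z^TAZ)\le C_0\|A\|_F^2 .$$

The linearity and constant variance conditions of Li and Wang (2007, thm. 1) give (C1) with $\delta_n=0$, where $a_k$ and $S_k$ are the mean and covariance of $U=\beta^TZ$ in slice $k$. In particular, a normal predictor satisfies (C1) and (C2) for every link with these moments.

The *normal inverse model* is
$$Z\mid Y=k\ \sim\ \mathrm N(\beta a_k,\ I_p-\beta D_k\beta^T).\tag{3}$$
Its central space is $\mathrm{span}(\beta)$. Indeed, if the density ratios between slices are constant along $\beta x$, then $y=S_k^{-1}x$ and $a_k^Ty$ do not depend on $k$. By (2), this gives $a_k^Ty=0$, then $y=x$, and then $x=0$. We take $C_0$ large enough that (3) belongs to $\mathcal P_n$.

For a subspace $\mathcal V$ on the $X$-scale, let $P$ be the orthogonal projection onto $\Sigma^{1/2}\mathcal V$, and define its *accuracy matrix* as $Q(\mathcal V)=\beta^TP\beta$. The eigenvalues of $Q(\mathcal V)$ are the squared canonical correlations between the true and the estimated predictors. When $\dim\mathcal V=q$, our loss is the distance used by Li and Wang, taken on the $Z$-scale:
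$$\mathrm{dist}(\mathcal V)=\|P-\beta\beta^T\|_F^2=2\,\mathrm{tr}\{I_q-Q(\mathcal V)\}.$$

For $\Theta\succeq0$, let
$$\Psi(\Theta)=\Big\{\sum\pi_k(S_k^{-1}+\Theta)^{-1}\Big\}^{-1}-\Theta-I_q,\qquad \mathcal I=\sum\pi_kS_k^{-1}-I_q .$$
Then (1) reads $\Psi(\Theta)=\tau\Theta$. Call $\Theta\succeq0$ a *subsolution* if $\Psi(\Theta)\succeq\tau\Theta$.

**Theorem 1.** Under (2), the iteration $\Theta\mapsto\Psi(\Theta)/\tau$ started at $\mathcal I/\tau$ decreases to a solution $\Theta_\gamma\succeq0$ of (1) that dominates every subsolution. Moreover, $\gamma\Theta_\gamma\to\mathcal I\succ0$ as $\gamma\to0$.

The optimal accuracy matrix will turn out to be
$$Q_\gamma=\Theta_\gamma(I_q+\Theta_\gamma)^{-1}.$$
The classical matrices are the leading terms of $\Psi$. Its value $\Psi(0)=M(I_q-M)^{-1}$ is determined by the SIR matrix. When $M=0$, its derivative at $0$ is
$$\mathcal L(A)=\sum\pi_kD_kAD_k,$$
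and $\mathcal L(I_q)$ is the SAVE matrix.

## 3. CONDITIONS FOR ESTIMABILITY

Call a subspace of $\mathbb R^q$ *invariant* if every $S_k$ maps it into itself. Let $\mathcal E_0$ be the smallest invariant subspace containing $a_1,\dots,a_m$. Write $\mathcal E_0^\perp$ as an orthogonal sum of minimal nonzero invariant subspaces $\mathcal E_1,\dots,\mathcal E_s$. Let $\rho_j$ be the largest eigenvalue of the self-adjoint map $\mathcal L$ acting on matrices on $\mathcal E_j$.

**Theorem 2.** Under (2), the column space of $\Theta_\gamma$ is the sum of $\mathcal E_0$ and those $\mathcal E_j$, $j\ge1$, for which $\rho_j>\gamma/(1-\gamma)$.

Theorems 3 and 4 show that these are exactly the directions that can be estimated with nonvanishing correlation uniformly over $\mathcal P_n$. There is no threshold on $\mathcal E_0$, which is spanned by the products $S_{k_1}\cdots S_{k_t}a_k$, $t\ge0$. This is the contribution of the interaction between first and second moments.

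We call an estimator *second-order* if it is an affine equivariant, possibly randomized, function of the slice counts, means, and covariance matrices. These may be computed on the whole sample or on each of a fixed number of disjoint, prespecified parts whose sizes tend to infinity. SIR, SAVE, DR, their convex combinations with fixed coefficients, and the estimator of Cook and Forzani are all second-order.

**Theorem 3.** Assume (2). A sequence of $q$-dimensional estimators $\widehat{\mathcal S}$ satisfies
$$Q(\widehat{\mathcal S})\preceq Q_\gamma+o_P(1)\tag{4}$$
in each of the following cases.

a. The estimators are arbitrary, possibly randomized, and may depend on $(\pi_k,a_k,S_k)$. The frame $\beta$ is uniformly distributed, and given $\beta$ the data follow (3) with
$$\mu=0,\qquad \Sigma=I_p-\gamma\beta\beta^T.\tag{5}$$

b. The estimators are second-order, and $\mu,\Sigma,\beta$ are arbitrary. The component of $Z$ orthogonal to $\beta$ is normal and independent of $(U,Y)$. The law of $(U,Y)$ is fixed, with slice moments $(\pi_k,a_k,S_k)$, and $U$ has a density and finite fourth moments.

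Part a is a worst-case bound on all estimators. Part b holds at each individual distribution, including every link with these moments under a normal predictor.

## 4. STATISTICAL INFERENCE

### 4.1 Estimation

Standardize a sample to $\widehat Z_i=\widehat\Sigma^{-1/2}(X_i-\bar X)$. Let $n_k$ and $\hat\pi_k$ be the count and proportion in slice $k$, and average the empirical directions within that slice:
$$\widehat V_k=\frac1{2n_k^2}\sum_{Y_i=Y_j=k}(\widehat Z_i-\widehat Z_j)(\widehat Z_i-\widehat Z_j)^T .$$
A *weight of order* $t$ is a tuple $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ of symmetric $t\times t$ matrices. It defines a self-adjoint operator on $p\times t$ matrices,
$$\mathcal A_\Lambda(B)=\sum\hat\pi_k\widehat V_kB\Lambda_k .$$

Take $\Lambda_k$ to be $S_k^{-1}$ restricted to $\mathrm{span}(\Theta_\gamma)$. We will show that $\mathcal A_\Lambda$ then has an approximate eigenvector, with eigenvalue $1-\gamma$, whose columns have accuracy $Q_\gamma$. All but $o_P(p)$ of its eigenvalues exceed $1-\gamma$ by a fixed margin. Because the $S_k$ are unknown, we pool the low eigenvectors of many weights and let DR choose among them.

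Fix once and for all a sequence of weights $\Lambda^{(1)},\Lambda^{(2)},\dots$ that is dense among the weights of each order, with $\Lambda^{(j)}$ of order at most $j$. For an integer $\ell$, proceed as follows.

1. Set aside $\lceil n/\ell\rceil$ observations. Compute $\widehat\Sigma$ and the $\widehat V_k$ from the others.
2. For each $j\le\ell$, find the $r=\lceil p/\ell^4\rceil$ eigenvectors of $\mathcal A_{\Lambda^{(j)}}$ with the smallest eigenvalues. Let $\mathcal V$ be the span of all their columns, multiplied by $\widehat\Sigma^{-1/2}$, and let $V$ be a basis of $\mathcal V$.
3. Apply DR to the reserved observations, with predictor $V^TX$. Map its $q$ leading directions back through $V$, and call their span $\widehat{\mathcal S}_\ell$.

Bases of multiple eigenspaces are chosen uniformly at random, so the estimator is second-order. In step 3, the DR matrix of a standardized predictor with slice means $u_k$ and slice second moments $M_k$ is
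$$F=2\sum\pi_k(M_k-I)^2+2W^2+2\,\mathrm{tr}(W)\,W,\qquad W=\sum\pi_ku_ku_k^T .\tag{6}$$
We write $\widehat F$ for its sample version (Li and Wang 2007, eq. 7).

**Theorem 4.** Assume (2). There is a sequence $\bar\ell_n\to\infty$, depending on the classes $\mathcal P_n$, such that whenever $\ell\to\infty$ with $\ell\le\bar\ell_n$,
$$\lim_{n\to\infty}\ \inf_{\widehat{\mathcal S}}\ \sup_{\mathcal P_n}E\,\mathrm{dist}(\widehat{\mathcal S})=\lim_{n\to\infty}\ \sup_{\mathcal P_n}E\,\mathrm{dist}(\widehat{\mathcal S}_\ell)=2\,\mathrm{tr}(I_q+\Theta_\gamma)^{-1}.$$
The infimum is over all $q$-dimensional estimators.

By a diagonal argument, any sufficiently large fixed $\ell$ comes within a prescribed distance of this limit. The computation consists of $\ell+1$ eigendecompositions of order at most $p\ell$, so it takes polynomial time.

### 4.2 Order Determination

Steps 1 and 2 do not use $q$. Let $\hat q$ be the number of eigenvalues of $\widehat F$ in step 3 that exceed $\ell^{-1/4}$, and let $q_\gamma=\mathrm{rank}(\Theta_\gamma)$.

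**Theorem 5.** Assume (2).

a. With $\ell$ as in Theorem 4, $\Pr(q_\gamma\le\hat q\le q)\to1$ uniformly over $\mathcal P_n$.

b. Suppose that $q_\gamma<q$ and that no $\rho_j$ equals $\tau$. Let the alternative consist of the models (3), with arbitrary $\mu,\Sigma,\beta$. Let the null hypothesis consist of the models of the same form, of dimension $q_\gamma$, obtained by restricting $a_k$ and $S_k$ to $\mathrm{span}(\Theta_\gamma)$. Then every sequence of tests whose size tends to $0$ has minimum power tending to $0$.

Thus, apart from finitely many $\gamma$, the dimension can be determined with uniform consistency if and only if $\Theta_\gamma$ is nonsingular.

### 4.3 Unsliced Responses

Let $Y$ be real-valued, and fix a law of $(U,Y)$ with $E(U)=0$ and $\mathrm{var}(U)=I_q$. Put $a(Y)=E(U\mid Y)$ and $S(Y)=\mathrm{var}(U\mid Y)$. Define $\Theta_\gamma$ by (1), with an expectation over $Y$ in place of the sum.

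**Proposition 1.** Suppose that $S(Y)\succeq cI_q$ almost surely for some $c>0$.

a. Theorem 3a holds for estimators that use the unsliced response, with $a(Y)$ and $S(Y)$ in (3).

b. Along nested finite partitions that generate the Borel sets, the solutions for the sliced responses converge to $\Theta_\gamma$.

In the worst case, therefore, sufficiently fine slicing loses arbitrarily little.

## 5. COMPARISON WITH EXISTING METHODS

The first example isolates the interaction. Let $X$ be normal and $q=2$, and let $Y$ be binary with
$$2\Pr(Y=1\mid U)=1+c_1\,\mathrm{sgn}(U_1)+c_2\,\mathrm{sgn}(U_1U_2),\qquad c_1,c_2>0,\quad c_1+c_2\le1 .$$
The $a_k$ are multiples of the first coordinate vector, so the population SIR matrix misses $U_2$. The $S_k$ have nonzero off-diagonal entries, so $\mathcal E_0=\mathbb R^2$. Both directions are therefore estimable, and $\hat q$ is consistent, for every $\gamma<1$ and however small $c_2$ is.

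Now replace $\mathrm{sgn}(U_1U_2)$ by $\mathrm{sgn}(|U_2|-t)$, where $t$ is the median of $|U_2|$. The SAVE eigenvalue for $U_2$ is still of order $c_2^2$, but the $S_k$ are diagonal. Once $c_2^2$ falls below a constant multiple of $\tau$, every second-order estimator is asymptotically uncorrelated with $U_2$.

The second example shows that DR alone can be far from the optimum.

**Proposition 2.** Let $X$ be normal, $q=1$, and $\gamma=.1$. Let $Y=1$ if $|U|\le t$ and $Y=2$ otherwise, where $\Pr(|U|\le t)=.2$. With probability tending to 1, the accuracy of DR is below $.05$, whereas that of $\widehat{\mathcal S}_\ell$, with $\ell$ as in Theorem 4, is above $.97$.

## 6. CONCLUDING REMARKS

Under (2), (C1), and (C2), equation (1) determines the minimax risk, the estimable directions, and the threshold for order determination. It also makes precise the suggestion of Li and Wang that the two inverse moments should interact: their products generate a subspace that is estimable at every ratio $p/n<1$.

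The bound on arbitrary estimators is a worst-case bound, and higher inverse moments may help at a particular link. We have held $q$ and $m$ fixed. Our search over weights can require a value of $\ell$ exponential in $mq^2$, and we give no finite-sample rule for choosing it. An iterative estimate of the weights would be the natural practical version.

## APPENDIX: PROOFS

We write $\Theta=\Theta_\gamma$ where no confusion can arise, $\Pi$ for the projection onto $\mathrm{span}(\Theta)$, and $\langle A,B\rangle=\mathrm{tr}(A^TB)$. Limits of random quantities are in probability.

### Proof of Theorems 1 and 2

For $A_k\succ0$, the minimum of $\sum\pi_kx_k^TA_kx_k$ subject to $\sum\pi_kx_k=x$ is $x^T(\sum\pi_kA_k^{-1})^{-1}x$. Hence, for $A\succeq0$,
$$x^T\Psi(A)x=\min_{\sum\pi_ky_k=0}\ \sum\pi_k\{(x+y_k)^TS_k^{-1}(x+y_k)+y_k^TAy_k\}-|x|^2.\tag{A.1}$$
So $\Psi$ is increasing and concave, and $0\preceq\Psi(0)\preceq\Psi(A)\preceq\mathcal I$. The iterates therefore decrease and stay above every subsolution, including $0$. Their limit is the required solution.

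Suppose that $\Theta x=0$. Then $0=x^T\Psi(\Theta)x\ge x^T\Psi(0)x\ge0$, so $Mx=0$. Moreover, the minimizer in (A.1) for $A=\Theta$ satisfies $\Theta y_k=0$ and is also the unique minimizer for $A=0$, namely $y_k=S_kx-x$. Thus $\Theta S_kx=0$. It follows that $\mathrm{span}(\Theta)$ is invariant and contains $\mathcal E_0$.

Next we show that
$$\Psi(t\Theta)\succ\tau t\Theta\quad\text{on }\mathrm{span}(\Theta),\qquad 0<t<1.\tag{A.2}$$
For $x\ne0$ in this space, $f(t)=x^T\Psi(t\Theta)x$ is concave, with $f(0)\ge0$ and $f(1)=\tau x^T\Theta x>0$. Thus $f(t)\ge tf(1)$. Equality at an interior point would make $f$ linear on $[0,1]$, and hence on $[0,\infty)$, because $f$ is rational. This is impossible, since $f$ is bounded.

The iterates are block diagonal with respect to $\mathcal E_0,\dots,\mathcal E_s$. So is $\Theta$, and each block is the largest solution of its own equation. By minimality, the block on $\mathcal E_j$, $j\ge1$, is zero or positive definite. On this block $\sum\pi_kS_k=I$, so $\Psi(0)=0$ and the derivative of $\Psi$ at $0$ is $\mathcal L$.

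If the block is positive definite, then concavity and (A.2) give $\mathcal L(\Theta/2)\succeq\Psi(\Theta/2)\succ\tau\Theta/2$ there. Taking the inner product with $\Theta$ gives $\rho_j>\tau$.

For the converse, let $R=\sum\sigma_iu_iv_i^T$ be a singular value decomposition, and put $R_1=\sum\sigma_iu_iu_i^T$ and $R_2=\sum\sigma_iv_iv_i^T$. Then
$$\langle R,D_kRD_k\rangle=\sum_{i,l}\sigma_i\sigma_l(u_i^TD_ku_l)(v_i^TD_kv_l)\le\tfrac12\langle R_1,D_kR_1D_k\rangle+\tfrac12\langle R_2,D_kR_2D_k\rangle .$$
Hence, on any invariant subspace, the largest eigenvalue of $\mathcal L$ has an eigenvector $A\succeq0$. The kernel of $A$ is invariant, because $Ax=0$ implies $\sum\pi_kx^TD_kAD_kx=0$. On $\mathcal E_j$ we therefore have $A\succ0$. If $\rho_j>\tau$, then $\epsilon A$ is a subsolution for small $\epsilon>0$. This proves Theorem 2.

By (2), every $\rho_j$ is positive, so $\Theta_{\gamma_0}\succ0$ for some $\gamma_0$. For $\gamma<\gamma_0$ this matrix is a subsolution, so $\tau\Theta_\gamma\succeq\Psi(\Theta_{\gamma_0})\succ0$. Thus $\lambda_{\min}(\Theta_\gamma)\to\infty$ as $\gamma\to0$. The minimizers in (A.1) then tend to $0$, and $\tau\Theta_\gamma=\Psi(\Theta_\gamma)\to\mathcal I\succ0$. ∎

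### Two Lemmas on the Least Favorable Model

We use the scale (5). Put $K_k=S_k^{-1}-\kappa I_q$, and let $\widehat\Sigma_k$ be the sample covariance of $X$ in slice $k$, with divisor $n_k$. Define operators on $p\times q$ matrices by
$$HB=\frac1n\sum_iX_iX_i^TBK_{Y_i},\qquad \bar HB=\sum_k\hat\pi_k\widehat\Sigma_kBS_k^{-1}-\kappa\widehat\Sigma B,\qquad \mathcal R_GB=BG .$$
The operators $H$ and $\bar H$ are self-adjoint, commute with $\mathcal R_\Pi$, and differ by an operator of bounded rank. Their norms are bounded by a constant with probability tending to 1.

**Lemma A.1.** Under (3) and (5), there is a compactly supported measure $\nu$ on $[0,\infty)$, with values in the positive semidefinite $q\times q$ matrices, such that
$$n^{-1}\mathrm{tr}\{g(\bar H)\mathcal R_G\}\to\mathrm{tr}\Big(G\int g\,d\nu\Big)\tag{A.3}$$
for all continuous $g$ and all $q\times q$ matrices $G$. The measure commutes with $\Pi$, the support of $\Pi\nu$ is bounded away from $0$, and
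$$\int(t+z)^{-1}d\nu(t)\uparrow(\Theta+\kappa I_q)^{-1}\quad\text{as }z\downarrow0.\tag{A.4}$$

*Proof.* Up to terms of bounded rank, the matrices $n^{-1}\sum_{Y_i=k}X_iX_i^T$ are, given the labels, independent white Wishart matrices. Their normalized mixed traces converge to the mixed moments of free variables with free cumulants $\pi_k\gamma^{j-1}$, $j\ge1$ (for real matrices, see Collins and Śniady 2006).

Such variables are realized on the square-summable functions of finite words $w$ in the letters $1,\dots,m$ by
$$x_k=(\sqrt{\pi_k}+\sqrt\gamma L_k)(\sqrt{\pi_k}+\sqrt\gamma L_k^*),\qquad (L_k^*\xi)_w=\xi_{kw},$$
with moments evaluated at the empty word (Nica and Speicher 2006, lectures 7 and 13). Let $\mathcal H=\sum x_k\otimes K_k$, and let $\nu$ be $\gamma$ times its matrix spectral measure at the empty word. Then (A.3) holds for polynomials, and hence for continuous $g$.

We bound $\mathcal H$ by completing squares, as in Lehner (1999). Write $[x]_A=x^TAx$. For $N\succ0$ with all $N+K_k\succ0$, put
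$$\Gamma(N)=(1-\gamma)N-N\sum\pi_k(N+K_k)^{-1}N .$$
Direct minimization gives
$$\min_{y_1,\dots,y_m}\sum_k\big\{[\sqrt{\pi_k}\,x+\sqrt\gamma\,y_k]_{K_k}+\gamma[y_k]_N\big\}=[x]_{\Gamma(N)}+\gamma[x]_N.\tag{A.5}$$
Now $\langle\xi,\mathcal H\xi\rangle=\sum_{w,k}[\sqrt{\pi_k}\,\xi_w+\sqrt\gamma\,\xi_{kw}]_{K_k}$. Summing (A.5) over $w$ yields
$$\langle\xi,\mathcal H\xi\rangle\ge\gamma[\xi_\emptyset]_N+\sum_w[\xi_w]_{\Gamma(N)}.\tag{A.6}$$
For $N=A+\kappa I_q$ with $A\succeq0$,
$$\Gamma(N)=N\{(\tau A+A+I_q)^{-1}-(\Psi(A)+A+I_q)^{-1}\}N .$$
Thus $\Gamma(N_*)=0$ for $N_*=\Theta+\kappa I_q$, and $\mathcal H\succeq0$. By (A.2), $\Gamma(\Theta/2+\kappa I_q)\succ0$ on $\mathrm{span}(\Theta)$, which gives the assertion about $\Pi\nu$.

For $z>0$, let $N_z$ be the inverse of the integral in (A.4). By the Schur complement formula, $\gamma[x]_{N_z}$ is the minimum of $\langle\xi,(\mathcal H+z)\xi\rangle$ subject to $\xi_\emptyset=x$. So (A.6) gives $N_z\succeq N_*$.

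The words ending in a given letter form a copy of the whole tree of words. Minimizing first over these copies and then applying (A.5) gives
$$\gamma N_z=zI_q+\Gamma(N_z)+\gamma N_z .$$
As $z\downarrow0$, $N_z$ decreases to some $N_0\succeq N_*$ with $\Gamma(N_0)=0$. Then $N_0-\kappa I_q$ solves (1), so $N_0=N_*$ by Theorem 1. ∎

Under the prior of Theorem 3a, the posterior density of $\beta$ with respect to the uniform measure is proportional to
$$\exp\big[-(n/\kappa)\{\tfrac12\langle\beta,H\beta\rangle-\langle h,\beta\rangle\}\big],\qquad h=\frac{\sqrt\kappa}n\sum_iX_ia_{Y_i}^TS_{Y_i}^{-1}.$$
Because $\beta^TX_i=\sqrt\kappa\,U_i$, the gradient of the expression in braces is
$$\Delta=H\beta-h=\frac{\sqrt\kappa}n\sum_iX_i\{S_{Y_i}^{-1}(U_i-a_{Y_i})-\kappa U_i\}^T .$$
With bars denoting sample means,
$$\bar H\beta-\Delta=\sqrt\kappa\Big\{\sum\hat\pi_k\bar X_k(a_k-\bar U_k)^TS_k^{-1}+\kappa\bar X\bar U^T\Big\}.$$
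The norms of $h$ and of the $\bar X_k$ are $O_P(1)$. The law of large numbers gives
$$\beta^T\Delta\to\kappa\gamma I_q,\qquad \|\bar H\beta-\Delta\|_F\to0.\tag{A.7}$$

**Lemma A.2.** Under the prior of Theorem 3a, let $V$ be a $p\times q$ matrix and $\mathcal G$ a linear operator on such matrices. Suppose that both are functions of the data and of independent randomization, and that $\|V\|_F+\|\mathcal G\|=O_P(1)$. Then
$$\langle V+\mathcal G\beta,\Delta\rangle=(\kappa/n)\,\mathrm{tr}\,\mathcal G+o_P(1).$$

*Proof.* Condition on the data and the randomization. We may restrict to the event that the norms of $V,\mathcal G,H,h$ are at most a given constant. The $O(1)$ terms below depend on that constant.

Let $\Phi=V+\mathcal G\beta$. The field $\Phi_\perp=(I_p-\beta\beta^T)\Phi$ is tangent to the manifold of orthonormal frames. Its derivative in the direction $E$ is
$$(I_p-\beta\beta^T)\mathcal GE-E\beta^T\Phi-\beta E^T\Phi .$$
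This linear map has bounded norm, and its trace is $\mathrm{tr}\,\mathcal G-p\langle\beta,\Phi\rangle+O(1)$. The tangent space has codimension $q(q+1)/2$, so the same expression gives the divergence of $\Phi_\perp$ on the manifold. Put
$$\phi=\langle\Phi_\perp,\Delta\rangle-(\kappa/n)\{\mathrm{tr}\,\mathcal G-p\langle\beta,\Phi\rangle\}.$$
Both $\phi$ and its gradient are $O(1)$.

The manifold is compact and has no boundary, so the divergence of the product of $\phi\,\Phi_\perp$ and the posterior density integrates to zero. That is,
$$E\big[\langle\nabla\phi,\Phi_\perp\rangle+\phi\{-(n/\kappa)\phi+O(1)\}\bigm|\text{data}\big]=0 .$$
Hence $E(\phi^2\mid\text{data})=O(1/n)$. Finally, (A.7) gives
$$\langle\Phi_\perp,\Delta\rangle=\langle\Phi,\Delta\rangle-\kappa\gamma\langle\beta,\Phi\rangle+o_P(1).$$
Since $p/n\to\gamma$, the two multiples of $\langle\beta,\Phi\rangle$ in $\phi$ cancel in the limit. ∎

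For continuous $g$, put $R_g=g(\bar H)\Delta$. With $V$ as in the lemma,
$$V^TR_g\to0,\qquad \beta^TR_g\to\kappa\int g\,d\nu,\qquad R_g^TR_g\to\kappa\int t\,g(t)^2\,d\nu(t).\tag{A.8}$$
To see this, fix $G$ and apply Lemma A.2 to the three affine fields
$$g(\bar H)\mathcal R_GV,\qquad g(\bar H)\mathcal R_G\beta,\qquad g(\bar H)\mathcal R_G\,g(\bar H)(H\beta-h).$$
Then evaluate the traces by (A.3), using that $H-\bar H$ has bounded rank.

### Proof of Theorem 3

Let $B$ be an orthonormal basis of a subspace $\mathcal V$ of any dimension, and put $A=\beta^TBB^T\beta$. On the scale (5),
$$Q(\mathcal V)=\beta^T\Sigma^{1/2}B(B^T\Sigma B)^{-1}B^T\Sigma^{1/2}\beta=\kappa A(I_q-\gamma A)^{-1}.\tag{A.9}$$
The right side is continuous and increasing in $A$ for $A\prec\gamma^{-1}I_q$. It equals $Q_\gamma$ at $A_\gamma=\Theta(\Theta+\kappa I_q)^{-1}$.

For part a, let $\widehat B$ be an orthonormal basis of $\widehat{\mathcal S}$, and take $g(t)=(|t|+z)^{-1}$. By (A.8), $\widehat B^TR_g\to0$. Since $tg^2\le g$,
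$$\beta^T\widehat B\widehat B^T\beta\preceq(\beta-R_g)^T(\beta-R_g)+o_P(1)\preceq I_q-\kappa\int g\,d\nu+o_P(1).$$
By (A.4), the nonrandom part of the bound tends to $A_\gamma$ as $z\downarrow0$. Now (A.9) gives (4).

For part b, equivariance implies that the law of $Q(\widehat{\mathcal S})$ does not depend on $\mu,\Sigma,\beta$. So we may take $\beta$ uniform and use (5). Call the intersection of a slice and a part of the sample a *cell*.

Given $\beta$, the labels, and the $U_i$, the law of $(\sum X_i,\sum X_iX_i^T)$ over a cell depends on the $U_i$ only through $(\sum U_i,\sum U_iU_i^T)$. Indeed, two matrices with rows $(1,U_i^T)$ and the same Gram matrix differ by left multiplication by an orthogonal matrix, and this preserves the law of the normal components.

Under the given law and under (3), these sums have the same means. They have densities once a cell has $q+1$ points: this is true under (3), and the given conditional law of $U$ is absolutely continuous with respect to the normal one. We use Prohorov's theorem, by which the central limit theorem holds in total variation when some convolution power has a density (see Bally and Caramellino 2016). Under both laws, the centered and scaled sums therefore converge in total variation to nondegenerate normal limits.

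The cell counts have the same distribution under both laws. Hence the two joint laws of $\beta$ and the cell statistics are contiguous, and (4) transfers from part a. ∎

### Extension to Nonnormal Predictors

Let $\xi_i=(Z_i^T,1)^T$ and $W_k=n^{-1}\sum_{Y_i=k}\xi_i\xi_i^T$.

**Lemma A.3.** Take any sequence of laws in $\mathcal P_n$. For fixed $k_1,\dots,k_t$, let
$$f=\mathrm{tr}(G_0W_{k_1}G_1\cdots W_{k_t}G_t),$$
where the $G_j$ are nonrandom, $G_0$ has nuclear norm at most 1, and $\|G_j\|\le1$. Let $f'$ be the same statistic under (3), with the same $\beta$ and labels. Then $f-f'\to0$. Moreover, with probability tending to 1, the eigenvalues of the sample covariance of $Z$ lie in a fixed compact subset of $(0,\infty)$.

*Proof.* We use Lindeberg's replacement method (see Chatterjee 2006), conditionally on the labels. By (C2), under either law the $\xi_i$ are uniformly sub-Gaussian and satisfy
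$$E(\xi_i^TN\xi_i-\mathrm{tr}\,N)^2\le C\|N\|_F^2$$
for nonrandom $N$. For any sample mixing the two laws, the $\|W_k\|$ have bounded moments of all orders (Vershynin 2018, sec. 4.6).

Let $f_{(i)}$ be $f$ with the $i$th summand deleted. Then $f-f_{(i)}$ is a sum of boundedly many terms
$$n^{-1}(\xi_i^TN_0\xi_i)\prod_{j=1}^{u}(\xi_i^TN_j\xi_i/n),\qquad 0\le u<t,$$
with the $N_j$ independent of $\xi_i$. The nuclear norm of $N_0$ and the operator norms of the other $N_j$ have bounded moments of all orders. Hence so does each factor in parentheses.

Replacing each $\xi_i^TN_j\xi_i/n$, $j\ge1$, by $\mathrm{tr}(N_j)/n$ changes the expectation of the term by $O(n^{-3/2})$. The resulting expectation depends on the law of $\xi_i$ only through $E(\xi_i\xi_i^T)$. By (C1), this matrix changes by $O(\delta_n)$ in operator norm between the two laws.

Replacing the observations one at a time gives $Ef-Ef'=O(n^{-1/2}+\delta_n)$. The Efron–Stein inequality gives $\mathrm{var}(f)\le\sum_iE(f-f_{(i)})^2=O(1/n)$, and likewise for $f'$. This proves the first assertion.

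The upper eigenvalue bound follows from sub-Gaussianity. For the lower bound we use Chafaï and Tikhomirov (2018, thm. 1.5 of the arXiv version). It gives $\liminf E\lambda_{\min}\ge(1-\sqrt\gamma)^2$ for the sample second moment matrix of centered isotropic vectors under two conditions. The squared one-dimensional marginals must be uniformly integrable, and $\Pr\{|P\xi|^2\ge(1+o(1))j\}$ must tend to $0$ uniformly over projections $P$ of rank $j\to\infty$.

After multiplying the $\xi_i$ by random signs, both conditions follow from (C2) and Chebyshev's inequality. So the bound applies to $\sum W_k$. By the first assertion, this matrix obeys the Marchenko–Pastur law, so its smallest eigenvalue is at most $(1-\sqrt\gamma)^2+o_P(1)$. That eigenvalue is also at most the last diagonal entry, which is 1. It therefore converges to $(1-\sqrt\gamma)^2$. The sample covariance of $Z$ is a Schur complement of $\sum W_k$, and its smallest eigenvalue is no smaller. ∎

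### Proof of Theorem 4

The lower bound follows from Theorem 3a, because a maximum risk is at least an average risk. For the upper bound, it suffices to show that
$$\mathrm{tr}\,Q(\widehat{\mathcal S}_\ell)\ge\mathrm{tr}\,Q_\gamma-o_P(1)$$
along an arbitrary sequence of laws in $\mathcal P_n$. By equivariance we may use the scale (5). In Steps 1–3, sample quantities refer to the $n_1$ observations that are not set aside.

*Step 1: An approximate eigenvector.* Let $\chi$ be continuous, equal to 1 near $0$, and equal to 0 on the support of $\Pi\nu$. Put
$$g(t)=\{1-\chi(t)\}/t,\qquad B_*=\chi(\bar H)(\beta\Pi).$$
Under the prior of Theorem 3a, (A.7) gives $B_*=(\beta-R_g)\Pi+o_P(1)$ and $\bar HB_*=R_\chi\Pi+o_P(1)$. Hence (A.8) and (A.4) yield
$$\beta^TB_*\to A_\gamma,\qquad B_*^TB_*\to A_\gamma,\qquad \|\bar HB_*\|_F^2\to0.\tag{A.10}$$
By rotation invariance, these limits hold under (3) for each fixed $\beta$.

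Given the labels, $\widehat\Sigma$ and the $\widehat\Sigma_k$ are polynomials in the $W_k$ and nonrandom matrices. The coefficients are bounded when all $\hat\pi_k\ge\pi_k/2$. Approximating continuous functions by polynomials, we see from Lemma A.3 that (A.3) and (A.10) hold along every sequence in $\mathcal P_n$.

*Step 2: Few low eigenvalues.* Identify the matrices $B=B\Pi$ with $p\times q_\gamma$ matrices, and let $\Lambda_k^*$ be $S_k^{-1}$ restricted to $\mathrm{span}(\Theta)$. On these matrices,
$$\mathcal A_{\Lambda^*}-\kappa=\widehat\Sigma^{-1/2}\bar H\,\widehat\Sigma^{-1/2}.\tag{A.11}$$
The derivations of (A.3) and (A.6) remain valid, with the $K_k$ unchanged, if $p/n_1$ tends to some $\gamma'$ in place of $\gamma$. The strict inequality $\Gamma(\Theta/2+\kappa I_q)\succ0$ on $\mathrm{span}(\Theta)$ persists for $\gamma'$ near $\gamma$.

Since $\|\widehat\Sigma\|$ is bounded, there are thus $c,\eta>0$ such that $\mathcal A_{\Lambda^*}$ has $o_P(p)$ eigenvalues below $\kappa+c$ whenever $(1-\eta)n\le n_1\le n$. Let $p\epsilon_n$ be the supremum of the expected number of these eigenvalues, over $\mathcal P_n$ and over such $n_1$. A subsequence argument gives $\epsilon_n\to0$. (If $q_\gamma=0$, put $\epsilon_n=0$.) Set
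$$\bar\ell_n=\min(n^{1/5},\ \delta_n^{-2},\ \epsilon_n^{-1/5}).$$
By Markov's inequality, at most $r$ eigenvalues lie below $\kappa+c$, with probability tending to 1.

*Step 3: Compression retains the optimal accuracy.* We show that
$$Q(\mathcal V)\succeq Q_\gamma-o_P(1).\tag{A.12}$$
This is trivial if $q_\gamma=0$. Otherwise, fix $\epsilon<c/2$. For large $n$, some weight $\Lambda$ among the first $\ell$ has $\max_k\|\Lambda_k-\Lambda_k^*\|\le\epsilon$. Since $\sum\hat\pi_k\widehat V_k\preceq I_p$, we have $\|\mathcal A_\Lambda-\mathcal A_{\Lambda^*}\|\le\epsilon$.

Put $b=\widehat\Sigma^{1/2}B_*$. By (A.10), (A.11), and the eigenvalue bounds in Lemma A.3,
$$\|(\mathcal A_\Lambda-\kappa)b\|_F\le\epsilon\|b\|_F+o_P(1).$$
Every eigenvalue of $\mathcal A_\Lambda$ after the lowest $r$ is at least $\kappa+c/2$. So $b$ lies within $2\epsilon\|b\|_F/c+o_P(1)$ of the span of the $r$ retained eigenvectors. As $\epsilon$ is arbitrary, the columns of $B_*$ lie within $o_P(1)$ of $\mathcal V$.

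Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. Expanding $(\beta-B_*)^TP_{\mathcal V}(\beta-B_*)\succeq0$ and using (A.10) gives $\beta^TP_{\mathcal V}\beta\succeq A_\gamma-o_P(1)$. Now (A.9) gives (A.12).

*Step 4: DR extracts this accuracy.* Condition on the first part of the sample. Let $V_0$ be an orthonormal basis of $\Sigma^{1/2}\mathcal V$ and put $T=\beta^TV_0$, so that $TT^T=Q(\mathcal V)$. By equivariance, we may apply DR to $V_0^TZ$.

The dimension of this predictor is at most $\ell^2r$, which is $O(1/\ell)$ times the number of reserved observations. Sub-Gaussian covariance estimation (Vershynin 2018, sec. 4.7) and (C1) give
$$\|\widehat F-F\|=O_P(\ell^{-1/2}),\tag{A.13}$$
where $F$ is (6) with $u_k=T^Ta_k$ and $M_k-I=T^T(a_ka_k^T-D_k)T$. In particular, $\mathrm{rank}(F)\le q$.

Let $v$ be a unit vector and $x=Tv$. The first two terms of (6) give
$$v^TFv\ge2\pi_k|T^T(a_ka_k^T-D_k)x|^2,\qquad v^TFv\ge2\pi_k^2(a_k^Tx)^4 .$$
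Since $F$ is bounded, $|T^TD_kx|^2\le C(v^TFv)^{1/2}$. By (2) and the invariance of $\mathrm{span}(\Theta)$, the matrix $\sum D_kQ_\gamma D_k$ dominates a positive multiple of $\Pi$. With (A.12), this gives, uniformly in $v$,
$$|\Pi Tv|^2\le C'(v^TFv)^{1/2}+o_P(1).\tag{A.14}$$

Let $\widehat E$ project onto the $q$ leading eigenvectors of $\widehat F$. By (A.13), $v^TFv=o_P(1)$ uniformly over unit vectors orthogonal to them. So (A.14) gives $\|\Pi T(I-\widehat E)\|\to0$. The sample covariance of $V_0^TZ$ tends to the identity in operator norm, so $Q(\widehat{\mathcal S}_\ell)=T\widehat ET^T+o_P(1)$. Therefore
$$\mathrm{tr}\,Q(\widehat{\mathcal S}_\ell)\ge\mathrm{tr}(\Pi TT^T)-o_P(1)\ge\mathrm{tr}\,Q_\gamma-o_P(1).\qquad∎$$

### Proof of Theorem 5

For part a, (A.13) and $\mathrm{rank}(F)\le q$ give $\hat q\le q$ with probability tending to 1. By (A.12), $\Pi T$ has $q_\gamma$ singular values bounded away from $0$. By (A.14), $v^TFv$ is then bounded away from $0$ for unit vectors in the row space of $\Pi T$. Hence $\hat q\ge q_\gamma$ with probability tending to 1.

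For part b, put the prior of Theorem 3a on each hypothesis. Call the resulting laws of the data $\mathbb P_0$ and $\mathbb P_1$. It suffices to show that $\mathbb P_1$ is contiguous to $\mathbb P_0$.

Reveal $\beta\Pi$. Given the labels, the coordinates of $X$ along $\beta\Pi$ have the same law under both hypotheses and are independent of the remaining coordinates. Discarding them reduces the problem to the case $\Theta=0$. In that case $a_k=0$, $\sum\pi_kD_k=0$, and under $\mathbb P_0$ the predictor is standard normal and independent of $Y$.

The largest eigenvalue $\rho$ of $\mathcal L$ has a positive semidefinite eigenvector. One of its diagonal blocks is nonzero and is itself an eigenvector, so $\rho=\max\rho_j<\tau$.

We use a truncated second moment, in the spirit of Perry et al. (2018). Let $L_\beta$ be the likelihood ratio given $\beta$, and let $L$ be its prior average. For independent uniform $\beta$ and $\beta'$, put $R=\beta^T\beta'$. Also put $G_k=\kappa S_k-I_q=-\gamma I_q-\kappa D_k$. For small $\|R\|_F$, Gaussian integration gives
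$$E_0(L_\beta L_{\beta'})=\Big\{\sum\pi_k\det(I_q-G_kRG_kR^T)^{-1/2}\Big\}^n\le\exp\Big[\frac n2\big\{(\gamma^2+\kappa^2\rho)\|R\|_F^2+C\|R\|_F^4\big\}\Big].$$
Here $\gamma^2+\kappa^2\rho<\gamma$. The density of $R$ is $c_p\det(I_q-R^TR)^{(p-2q-1)/2}$ with $c_p=O(p^{q^2/2})$, and this is at most $c_p\exp\{-(p-2q-1)\|R\|_F^2/2\}$. So, for some $\epsilon>0$, the integral of $E_0(L_\beta L_{\beta'})$ over $\{\|R\|_F\le\epsilon\}$ is bounded by a constant $C_1$.

Let $\omega$ be the conditional probability, given the data, that two independent posterior draws satisfy $\|R\|_F\le\epsilon$. We have shown that $E_0(L^2\omega)\le C_1$. Apply Theorem 3a with a posterior draw as the estimator. Since $Q_\gamma=0$, it gives $\omega\to1$ under $\mathbb P_1$. For any event $A$, the Cauchy–Schwarz inequality gives
$$\mathbb P_1(A)\le\mathbb P_1(\omega<1/2)+\{2C_1\mathbb P_0(A)\}^{1/2},$$
which proves contiguity. ∎

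### Proof of Proposition 1

Formula (A.1) holds with expectations in place of sums. So do its consequences: the existence of $\Theta$, the facts that $\mathrm{span}(\Theta)$ is invariant and contains $a(Y)$ almost surely, and (A.2).

For part a, choose finitely valued functions $S_j(Y)\to S(Y)$ with $(c/2)I_q\preceq S_j\preceq S$. Using independent standard normal vectors $e$ and $e'$, write
$$U=a'+S_j^{1/2}e,\qquad a'=a+(S-S_j)^{1/2}e',$$
and reveal $a'$ for each observation. Take the level sets of $S_j$ as slices, and use $a_i'$ in place of $a_{Y_i}$ in $h$ and $\Delta$.

The proof of Theorem 3a uses only $E(S_j)\preceq I_q$, the norm bounds, and the first limit in (A.7), all of which still hold. It gives (4) with the solution $\Theta_j$ belonging to $S_j$. The $\Theta_j$ are bounded. By dominated convergence, their limit points solve the unsliced equation and so are dominated by $\Theta$.

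For part b, the slice covariances are bounded below by $cI_q$ and converge to $S(Y)$ almost surely and in $L_1$, by martingale convergence. Limit points of the sliced solutions are again solutions of the unsliced equation, and so are dominated by $\Theta$. Conversely, $\mathrm{span}(\Theta)$ is invariant under the slice covariances. By (A.2), for each $t<1$ the matrix $t\Theta$ is a subsolution for all sufficiently fine partitions. Now let $t\uparrow1$. ∎

### Proof of Proposition 2

Here $a_k=0$, $S_1=.0212\ldots$, and $S_2=1.2446\ldots$. Substitution shows that $40$ is a subsolution. Thus $Q_\gamma\ge40/41>.97$, and the claim for $\widehat{\mathcal S}_\ell$ follows from the proof of Theorem 4.

For DR, take $X=Z$. Let $\widehat M_1$ be the second moment matrix of $\widehat Z$ in slice 1. The sample version of $W$ in (6) has rank one. Its trace is the $R^2$ of the linear regression of $Y$ on $X$, which tends to $\gamma$. Since $\sum\hat\pi_k\widehat M_k=I_p$,
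$$\widehat F=(2\hat\pi_1/\hat\pi_2)(\widehat M_1-I_p)^2+E,\qquad E\succeq0,\quad \|E\|\to.04,$$
and $2\hat\pi_1/\hat\pi_2\to.5$.

The limiting spectrum of $\hat\pi_1\widehat M_1$ has upper edge $(\sqrt{\pi_1\kappa}+\sqrt{\pi_2\gamma})^2=.5$ (Wachter 1980). Hence $\lambda_{\max}(\widehat F)\ge1.125-o_P(1)$. Let $v$ be the leading unit eigenvector of $\widehat F$, and let $P_-$ be the spectral projection of $\widehat M_1$ on $[0,2]$. The eigenvalue equation gives
$$|P_-v|\le.04/(1.125-.5)+o_P(1)=.064+o_P(1).$$
Let $b$ be the unit vector for which $b^T\widehat Z$ is the standardized $U$. Since $b^T\widehat M_1b\to S_1$, we have $|(I_p-P_-)b|\le\sqrt{S_1/2}+o_P(1)$. Therefore $|v^Tb|\le.168+o_P(1)$.

Write $v^T\widehat Z=\alpha U+w^TZ_0+\text{constant}$, where $Z_0$ collects the other $p-1$ coordinates. By equivariance, $w$ depends, up to sign, only on the $(U_i,Y_i)$ and the residuals of the regression of $Z_0$ on $(1,U)$. Given these, the slope of that regression is centered normal with covariance $O_P(1/n)I_{p-1}$. As $|w|=O_P(1)$, it follows that $\alpha=v^Tb+o_P(1)$.

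Finally, $\alpha^2+|w|^2\ge1/\|\widehat\Sigma\|\to(1+\sqrt{.1})^{-2}$. The accuracy $\alpha^2/(\alpha^2+|w|^2)$ is thus at most $.049+o_P(1)$. ∎
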